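# The cost of letting a posterior draw weight its own projection: Bayesian lasso regression with a Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nott and Leng (2009) explore model uncertainty by projecting each posterior draw onto an $L_1$ constraint set whose weights come from the same draw. In "large $p$, small $n$" problems they take the draws from the Bayesian lasso. We ask how many observations are needed before the true model appears on the resulting path. We assume a standard Gaussian design, $k\to\infty$ nonzero coefficients of constant order, bounded noise variance, fixed hyperparameters and $k\log p\ll n\ll p/\log^3p$. The unweighted lasso projection succeeds throughout this range, but the adaptive projection does not. With coefficients of equal magnitude and the scale invariant variance prior, it succeeds if $n$ exceeds $\sqrt{2kp}$ by a constant factor. If $n$ is below $\sqrt{2kp}$ by a constant factor, it succeeds if and only if $n\gg k^2\log^3p$, and the non-negative garotte projection fails. When $n$ is of order $k^2\log^3p$ and the noise vanishes, the limiting posterior probability of success is an explicit chi-squared tail.

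*Keywords*: Adaptive lasso, Bayesian lasso, Kullback-Leibler projection, non-negative garotte, support recovery.

## 1 Introduction

Projection methods separate the fitting of a Bayesian model from its simplification. Building on Goutis and Robert (1998) and Dupuis and Robert (2003), Nott and Leng (2009) project posterior draws onto sets related to the lasso (Tibshirani, 1996), the adaptive lasso (Zou, 2006) and the non-negative garotte (Breiman, 1995). In the last two cases the draw supplies both the fitted values and the penalty weights. They prove selection consistency of the adaptive projection for fixed $p$ and find that it outperforms the lasso projection in an example. They then apply it with $p>n$, using the Bayesian lasso of Park and Casella (2008) as the encompassing model.

In this paper we ask what this self-weighting costs when $p$ is much larger than $n$. Under the Gaussian design conditions of Section 3, it can raise the required sample size from order $k\log p$ to order $k^2\log^3p$. We locate the point at which this cost disappears, and obtain the exact limit in the critical window for vanishing noise. The negative results concern the whole solution path, so they hold however the constraint is tuned.

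There are several related approaches. Piironen *et al.* (2020) study projection methods in high dimensions, and Hahn and Carvalho (2015) and Ray and Bhattacharya (2018) take adaptive weights from the posterior mean. Pal and Ghosal (2024) give sufficient conditions for selection consistency of unweighted lasso projections of a conjugate posterior. Results for two step estimators, such as those of Zhang *et al.* (2008), assume an accurate initial estimate, which a single draw need not be. Meinshausen and Bühlmann (2010) randomize lasso weights deliberately, but keep them in a compact interval away from zero. Our benchmark is the threshold $2k\log(p-k)$ of Wainwright (2009) for the lasso, and we follow his use of the optimality conditions.

The main difficulty is that recovery depends on the smallest relevant weights and the largest irrelevant ones, all of which depend on the design through the posterior. Castillo *et al.* (2015) showed that the Bayesian lasso posterior contracts suboptimally in the sequence model, but contraction rates do not describe these extremes. Sáenz and Sur (2026) use leave-one-out arguments to identify posterior marginals as tilts of the prior, for $p$ proportional to $n$ and strongly log-concave priors. We also remove columns, but must deal with $p/n\to\infty$, an unknown variance and events of probability close to $p^{-2}$.

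Section 2 defines the procedures, Section 3 states the results, Section 4 gives examples and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Projections in "large $p$, small $n$" regression

### 2.1 Method of Nott and Leng

Let $X$ be an $n\times p$ design with columns $x_j$, let $\beta$ be a posterior draw in the Gaussian linear model, and write $|\cdot|$ for the Euclidean norm. In penalized form, the Kullback-Leibler projection onto $\{b:\sum_j|b_j|/w_j\le\lambda\}$ minimizes
$$\tfrac12|X\beta-Xb|^2+\gamma\sum_{j=1}^p|b_j|/w_j. \tag{1}$$
The lasso projection has $w_j=1$ and the adaptive projection has $w_j=|\beta_j|$. The garotte projection is the adaptive projection with the further restrictions $b_j\beta_j\ge0$.

We say that a model is *on the path* if it is the support of a minimizer for some $\gamma>0$. Almost surely, this covers every model with fewer than $n$ variables that can be obtained from any $\lambda$. Write $\Pi^{L}$, $\Pi^{A}$ and $\Pi^{G}$ for the posterior probabilities that the true model is on the lasso, adaptive and garotte paths.

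### 2.2 The encompassing model

The fitted model is $y\sim N(X\beta,\sigma^2I)$. Given $\sigma$, the $\beta_j$ are independent with density $(\lambda_0/2\sigma)\exp(-\lambda_0|\beta_j|/\sigma)$. The prior density of $\sigma^2$ is proportional to $(\sigma^2)^{-\alpha_1-1}\exp(-\alpha_2/\sigma^2)$. The constants $\lambda_0>0$ and $\alpha_1,\alpha_2\ge0$ are fixed. Nott and Leng use $\lambda_0=10$ and $\alpha_1=\alpha_2=0.01$, while $\alpha_1=\alpha_2=0$ gives the scale invariant prior.

## 3 Recovery of the true model

Suppose that $y=X\beta^0+\varepsilon$, where $\beta^0$ has support $S$ of size $k$. We let $n\to\infty$ and assume the following throughout.

1. The entries of $X$ are independent $N(0,1)$, and $\varepsilon\sim N(0,\sigma_0^2I)$ is independent of $X$.
2. For a fixed $B$, we have $1\le|\beta_j^0|\le B$ for $j\in S$, and $0\le\sigma_0\le B$.
3. $k\to\infty$, $k\log p=o(n)$ and $n\log^3p=o(p)$.

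Let $\nu>0$ be the unique solution of $H(\nu)=n^2/(2p)$, where
$$H(\nu)=\sum_{j\in S}\nu|\beta^0_j|\min(\nu|\beta^0_j|,1)+\nu^2\Big(\sigma_0^2+\frac{4\alpha_2p}{\lambda_0^2n}\Big). \tag{2}$$
Define
$$k_*=\sum_{j\in S}\{1-(\nu\beta_j^0)^2\}_+,\qquad t_n=\frac{4\pi}{27}\,\frac{k_*^2\log^3p}{n}.$$

**Theorem 1.** *(a) If $\liminf k_*/k>0$, or if $k^2\log^3p=O(n)$, then*
$$\Pr\{\chi_1^2>(1+\sigma_0^2)t_n\}-o_p(1)\;\le\;\Pi^A\;\le\;\Pr(\chi_1^2>t_n)+o_p(1).$$
*In particular, $\Pi^A=\Pr(\chi_1^2>t_n)+o_p(1)$ if also $\sigma_0\to0$.*

*(b) If $\liminf\nu\min_{j\in S}|\beta_j^0|>1$, then $\Pi^A\to1$ in probability.*

The other two projections of the same posterior behave differently.

**Theorem 2.** *In probability, $\Pi^L\to1$. Also, $\Pi^G\to0$ if $\liminf k_*/k>0$, and $\Pi^G\to1$ under the condition of Theorem 1(b).*

For smaller samples the adaptive path goes wrong near its beginning. The position of the first false selection was studied for the ordinary lasso by Su (2018).

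**Theorem 3.** *Suppose that $\limsup\nu\max_{j\in S}|\beta_j^0|<1$ and $n=o(k\log^3p)$, and fix $\delta\in(0,1)$. With posterior probability $1-o_p(1)$, every model on the adaptive path before the first entry of an irrelevant variable has fewer than $\delta k$ variables.*

The scale in Theorem 1 arises as follows. Put $\eta=\lambda_0\beta/\sigma$. If $\nu|\beta_j^0|<1$, the posterior of $\eta_j$ is close to a Laplace distribution with exponential tilt $\nu\beta_j^0$, and its density at zero is about $\{1-(\nu\beta_j^0)^2\}/2$. The smallest relevant weight is therefore of order $1/k_*$, and $W=\sum_{j\in S}\eta_j^{-2}$ is approximately distributed as $\pi k_*^2/(2\chi_1^2)$.

An irrelevant variable competes through the product of its weight and a normal variable. The largest such product is about
$$m_p=(\tfrac23\log p)^{3/2}.$$
Without noise, the true model is on the path essentially when $Wm_p^2<n$.

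## 4 Examples

### 4.1 Coefficients of equal magnitude

Let $|\beta_j^0|=1$ on $S$ and $\alpha_2=0$, and put $R=n^2/(2kp)$. Then (2) gives $k_*/k=(1-R)_++o(1)$.

If $\liminf R>1$, all three projections succeed. If $\limsup R<1$, the garotte fails, and $\Pi^A\to1$ if and only if $n/(k^2\log^3p)\to\infty$. If $R\to R_0$, $\sigma_0\to0$ and $n/(k^2\log^3p)\to c\in(0,\infty)$, then
$$\Pi^A\to\Pr\Big\{\chi_1^2>\frac{4\pi(1-R_0)_+^2}{27c}\Big\}.$$
None of these conclusions depends on $\lambda_0$.

### 4.2 Polynomial growth

In the same setting let $p\sim n^a$ and $k\sim n^s$, with $a>1$ and $0<s<1$. The theorems determine every limit.

| Region | $\Pi^L$ | $\Pi^A$ | $\Pi^G$ |
|---|---|---|---|
| $a+s<2$ | 1 | 1 | 1 |
| $a+s\ge2,\ s<1/2$ | 1 | 1 | 0 |
| $a+s\ge2,\ s\ge1/2$ | 1 | 0 | 0 |

The limits of $\Pi^L$ and $\Pi^A$ are the same for $\alpha_2>0$. Indeed, the extra term in (2) only decreases $\nu$, and $p/n=o(k)$ when $s\ge1/2$ and $a+s<2$.

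## 5 Conclusion

Taking the weights from the draw gives consistency for fixed $p$, but with a Bayesian lasso posterior and a Gaussian design it can make the required sample size quadratic in $k$. The lasso projection uses the same fitted values and succeeds, so the loss comes from the weights.

Our positive results assert that the true model is on the path and do not supply a tuning rule. We have not settled the boundary case in which $k_*=o(k)$, $n=o(k^2\log^3p)$ and the condition of Theorem 1(b) fails. The results also leave open the behaviour of sparser priors and of rankings by marginal inclusion probability.

## Appendix

By changing signs of columns we may assume that $\beta_j^0>0$ on $S$. "With high probability" (w.h.p.) means with probability at least $1-p^{-A}$ for large $n$, where $A$ is any fixed number and other constants may depend on $A$. Polynomially many such events can therefore be intersected. Put $\rho=(n\log p/p)^{1/2}$.

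We use Gaussian concentration for Lipschitz functions, and the fact that marginals of log-concave functions are log-concave (Prékopa, 1973). We also use Theorem 5.39 of Vershynin (2012): an $m\times l$ matrix with independent isotropic sub-Gaussian rows has all its singular values within $C\sqrt l+t$ of $\sqrt m$ with probability at least $1-2e^{-ct^2}$, where $c,C$ depend only on the sub-Gaussian norm. W.h.p. all columns satisfy $|x_j|^2\le2n$.

Put $\omega=\lambda_0/\sigma$, $\eta=\omega\beta$ and $\zeta=\omega y-X\eta$. This is essentially the parametrization used by Park and Casella (2008) to prove unimodality. The posterior density of $(\omega,\eta)$ is proportional to the log-concave function
$$\omega^{n+2\alpha_1-1}\exp\{-\alpha_2\omega^2/\lambda_0^2-|\zeta|^2/(2\lambda_0^2)-\|\eta\|_1\}. \tag{3}$$

### A.1 The prior predictive density

Let $T$ be a nonrandom set of at least $p-k-2$ columns and let $\kappa\in\{0,\lambda_0\}$. Write $e^{-\Phi}$ for the density of $X_T\eta_T+\kappa Z$ given $X$, where the $\eta_j$ are independent standard Laplace and $Z\sim N(0,I)$. Then $\Phi$ is convex and even. The normal mixture representation of the Laplace distribution gives
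$$e^{-\Phi(z)}=E\big[\det(2\pi\Omega)^{-1/2}e^{-z^T\Omega^{-1}z/2}\big],\qquad \Omega=\kappa^2I+\sum_{j\in T}D_jx_jx_j^T,$$
where the $D_j$ are independent exponentials with mean 2. Writing $P_z$ for the conditional distribution of $D$ given $z$,
$$\nabla^2\Phi(z)=E_z\Omega^{-1}-\mathrm{Cov}_z(\Omega^{-1}z). \tag{4}$$
The moment bound in (5) below justifies the differentiation. Define
$$L(z)=\min_b\{|z-X_Tb|^2/(4p)+\|b\|_1\}.$$

**Lemma 1.** *Fix $\delta\in(0,1)$ and $K>0$. W.h.p., $\nabla^2\Phi(z)\preceq(1+\delta)I/(2p)$ for all $z$, and every $z$ with $L(z)\le Kn$ satisfies*
$$|\nabla\Phi(z)|^2\le4Kn/p,\qquad \mathrm{tr}\,\nabla^2\Phi(z)\ge(1-\delta)n/(2p).$$

*Proof.* Fix a small $\tau>0$. Suppose that the $d_j\ge0$ are independent with a fixed distribution of mean $\mu>0$, and that $|U|\ge\tau p$. Truncating the $d_j$ and applying the singular value bound gives $\sum_{j\in U}d_jx_jx_j^T\succeq(1-\tau)\mu|U|I$ outside an event of probability $e^{-cp}$. By Markov's inequality, w.h.p. the same holds conditionally on $X$, with a smaller $c$.

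Under $P_z$, the density of $D_j$ given the other coordinates is proportional to $e^{-d/2}(1+dQ_j)^{-1/2}$ times a nondecreasing function of $d$. Here $Q_j=x_j^T(\Omega-D_jx_jx_j^T)^{-1}x_j$. By comparison of likelihood ratios, this distribution stochastically dominates $\chi_1^2$. If $Q_j\le\tau$, it also dominates the exponential with mean $2/(1+\tau)$. Revealing coordinates one at a time turns such conditional bounds into domination of independent variables.

Choose $U\subset T$ of size $\lceil\tau p\rceil$. The first comparison gives $\sum_{j\in U}D_jx_jx_j^T\succeq\tau pI/2$ outside $P_z$-probability $e^{-cp}$. Given such $D_U$, we have $Q_j\le4n/(\tau p)\le\tau$ for $j\in T\setminus U$, so the second comparison applies to these coordinates. With $v=2p(1-4\tau)$ we obtain, uniformly in $z$,
$$P_z(\Omega\succeq vI)\ge1-2e^{-cp},\qquad E_z\|\Omega^{-1}\|^4\le p^C. \tag{5}$$
For the second bound, deleting any eight columns leaves $X_TX_T^T\succeq pI/2$. Hence $\|\Omega^{-1}\|\le2/(pD_{(9)})$, where the ninth smallest coordinate satisfies $P_z(D_{(9)}\le t)\le p^9t^{9/2}$. The upper bound on $\nabla^2\Phi$ follows from (4), (5) and the Cauchy-Schwarz inequality.

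Now let $b$ attain $L(z)\le Kn$ and put $r=z-X_Tb$. Shifting $\eta_T$ by $b$, and using the upper bound with $\tau$ in place of $\delta$, gives
$$\Phi(z)\le\Phi(r)+\|b\|_1\le\Phi(0)+(1+\tau)L(z). \tag{6}$$
Thus $|\nabla\Phi(z)|^2\le(2/p)\{\Phi(z)-\Phi(0)\}\le4Kn/p$. By Jensen's inequality,
$$\Phi(0)\le\tfrac12\log\det(2\pi E\Omega)\le\tfrac n2\log(4\pi p)+o(n).$$

Put $u=(1-\tau)r/(2p)$ and $h=X_T^Tu$. Optimality of $b$ means that $X_T^Tr/(2p)\in\partial\|b\|_1$, so
$$\|h\|_\infty\le1-\tau,\qquad |u|^2\le Kn/p,\qquad u^Tz-p|u|^2\ge(1-\tau)L(z).$$
By a union bound, w.h.p. every set of $m=\lceil n/\log p\rceil$ columns has operator norm $O(\sqrt n)$. All but $m=o(n)$ of the $h_j$ are therefore $O(\rho)$. Since $|h|^2\le(1+o(1))p|u|^2$,
$$\Lambda:=\log Ee^{u^T\Omega u/2}=\tfrac12\kappa^2|u|^2-\sum_j\log(1-h_j^2)\le p|u|^2+o(n).$$

Let $\Delta=\Omega^{-1}z-u$ and $\mathcal E=\log\det(\Omega/2p)+\Delta^T\Omega\Delta$. Relative to the prior of $D$ tilted by $e^{u^T\Omega u/2-\Lambda}$, the log density of $P_z$ is
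$$-\mathcal E/2+\Phi(z)-\tfrac n2\log(4\pi p)-u^Tz+\Lambda.$$
Its $P_z$-expectation is a Kullback-Leibler divergence and so is nonnegative. The preceding bounds then give $E_z\mathcal E\le4\tau Kn+o(n)$.

Finally, $1/t\ge1-\log t$ implies $v\,\mathrm{tr}\,\Omega^{-1}\ge n-\log\det(\Omega/v)$. Also $vE_z|\Delta|^2\le E_z\Delta^T\Omega\Delta+o(1)$ by (5), because $|z|\le p^C$. Hence (4) gives
$$v\,\mathrm{tr}\,\nabla^2\Phi(z)\ge n+n\log(1-4\tau)-E_z\mathcal E-o(1).$$
Taking $\tau$ small completes the proof. $\square$

**Lemma 2.** *Let $x\sim N(0,I)$ be independent of $(X_T,z)$, where $L(z)=O(n)$ w.h.p., and let $s=O(\sqrt p)$ be nonrandom. Then w.h.p.*
$$x^T\nabla\Phi(z+sx)=(1+o(1))\frac{ns}{2p}+O(\rho).$$

*Proof.* Condition on $(X_T,z)$ and call the left side $F(x)$. On the ball $|x|^2\le2n$ we have $L(z+sx)\le2L(z)+s^2|x|^2/(2p)=O(n)$. Gaussian integration by parts and Lemma 1 give
$$EF=sE\,\mathrm{tr}\,\nabla^2\Phi(z+sx)=(1+o(1))ns/(2p).$$
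Lemma 1 also shows that $F$ has Lipschitz constant $O(\sqrt{n/p})$ on the ball and is $O(|x|^2)$ outside it. A Lipschitz extension from the ball thus has the same mean up to $e^{-cn}=o(\rho)$. Apply Gaussian concentration to this extension. $\square$

### A.2 The relevant coefficients

Put $\omega_0=2p\nu/n$. From (2),
$$k\omega_0\min(\nu,1)\le n,\qquad \omega_0^2\sigma_0^2\le2p,\qquad \omega_0^2\ge\frac{cp}{k+p/n}\to\infty. \tag{7}$$
When $\nu\le1$ the first inequality reads $k\omega_0^2\le2p$.

Let $J\subset S$ be a singleton or, if $\nu\le1$, any set of bounded size. Take $T=J^c$ and $\kappa=\lambda_0$. Expanding $\Phi(\omega y-X_J\eta_J)$ about $\omega y$ shows that the posterior density of $\eta_J$ given $\omega$ is proportional to
$$\exp\{-\|\eta_J\|_1+g^T\eta_J-\mathcal R(\eta_J)\},\qquad g=X_J^T\nabla\Phi(\omega y).$$
Here $\mathcal R$ is convex, vanishes with its gradient at zero, and has Hessian $O(n/p)$. We claim that w.h.p., uniformly in $J$, $j\in J$ and $\omega\in[\omega_0/2,2\omega_0]$,
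$$\min(g_j,2)=(1+o(1))\min\{(\omega/\omega_0)\nu\beta_j^0,2\}+O(\rho). \tag{8}$$

To see this, put $z=\omega(y-\beta_j^0x_j)$. Then $L(z)=O(n)$ by (7), using $b=0$ if $\nu\le1$ and $b=\omega\beta^0_T$ otherwise. If $\omega\beta_j^0\le\sqrt p$, Lemma 2 gives (8). Otherwise $\nu>1$, so $n^2/p\ge2k\to\infty$. Convexity and Lemma 2 with $s=\sqrt p$ then show that both minima equal 2. Uniformity in $\omega$ follows from a grid of polynomial size, since $\nabla\Phi$ is Lipschitz.

For fixed small $\delta>0$ and large $n$, we have three elementary consequences.

(I) If all $g_j\le1-\delta$, the density of $\eta_J$ is
$$\{1+O(n/p)\}\,e^{-\mathcal R(\eta_J)}\prod_{j\in J}\tfrac12(1-g_j^2)e^{-|\eta_j|+g_j\eta_j}.$$
In particular, $E\,\mathrm{sgn}\,\eta_j=g_j+O(n/p)$ and $E|\eta_j|=O(1)$.

(II) If $J=\{j\}$ and $g_j\ge1-\delta$, the log density has slope at least $-2\delta$ on $[-1,1+1/\delta]$. The density is therefore at most $e^4\delta$ on $[-1,1]$. Since it decays at least as fast as $e^{-|\eta_j|}$ to the left of zero, $\Pr(\eta_j<0)\le e^4\delta$.

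(III) If $J=\{j\}$ and $g_j\ge1+\delta$, the slope is at least $\delta/2$ on $(-\infty,c\delta p/n)$. Hence $\Pr(\eta_j\le\log p)=o(1/p)$.

**Lemma 3.** *We have $\omega/\omega_0\to1$ in posterior probability. Moreover, for any measurable $\psi:\mathbb R\to[0,1]$ with $\psi(s)=O(s^{-2})$,*
$$E\Big[\prod_{j\in S}\{1-\psi(k\eta_j)\}\,\Big|\,X,y\Big]=\exp\Big(-\frac{k_*}{2k}\int\psi\Big)+o_p(1).$$

*Proof.* Let $T$ contain all columns and let $\kappa=\lambda_0$. Up to a constant, the log posterior density of $\omega$ is the concave function
$$f(\omega)=(n+2\alpha_1-1)\log\omega-\alpha_2\omega^2/\lambda_0^2-\Phi(\omega y).$$
Take $\omega=\theta\omega_0$ with $\theta\in[1/2,2]$ fixed. Differentiating with respect to a shift of $\eta_j$, and then using (8), (I) and (II), gives
$$x_j^T\nabla\Phi(\omega y)=E(\mathrm{sgn}\,\eta_j\mid\omega,X,y)=(1+o(1))\min(\theta\nu\beta_j^0,1)+O(\rho).$$
Lemma 2 with $z=\omega X\beta^0$ and $s=\omega\sigma_0$ gives
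$$\omega\varepsilon^T\nabla\Phi(\omega y)=n\omega^2\sigma_0^2/(2p)+o(n).$$
By (7), $k\omega_0\rho\le\max\{n\rho,(2kn\log p)^{1/2}\}=o(n)$. Summing the contributions,
$$\omega f'(\omega)=n-(2p/n)H(\theta\nu)+o(n).$$
Since $H(t)/t$ is nondecreasing, this is at least $\delta n/2$ at $\theta=1-\delta$ and at most $-\delta n/2$ at $\theta=1+\delta$. By concavity, $|\omega/\omega_0-1|>2\delta$ has exponentially small posterior probability.

We may now condition on $\omega=(1+o(1))\omega_0$. Let $S_\delta=\{j\in S:\nu\beta_j^0\le1-\delta\}$. By (II), the other indices contribute $O(\delta)+o(1)$ to $\sum_jE\psi(k\eta_j)$. They contribute at most $2\delta$ to $k_*/k$. For $J\subset S_\delta$ of fixed size $r$, (I) and dominated convergence give, uniformly in $J$,
$$k^rE\prod_{j\in J}\psi(k\eta_j)=\prod_{j\in J}\Big[\tfrac12\{1-(\nu\beta_j^0)^2\}\int\psi\Big]+o(1).$$
The sum of $E\prod_{j\in J}\psi(k\eta_j)$ over these sets is thus $\mu^r/r!+o(1)$, where $\mu=(k_*/2k)\int\psi+O(\delta)$. Apply the Bonferroni inequalities to the product over $S_\delta$. Let $n\to\infty$, then $r\to\infty$, then $\delta\to0$. $\square$

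Suppose that $k_*/k\to c$. Taking $\psi(s)=1-e^{-\theta/s^2}$, for which $\int\psi=2\sqrt{\pi\theta}$, shows that the posterior Laplace transform of $k^{-2}\sum_{j\in S}\eta_j^{-2}$ tends to $e^{-c\sqrt{\pi\theta}}$. Hence, in probability, its posterior distribution converges weakly:
$$k^{-2}\sum_{j\in S}\eta_j^{-2}\Rightarrow\frac{\pi c^2}{2\chi_1^2}. \tag{9}$$
If $c>0$, taking $\psi=1_{[-M,0)}$ with $M$ large gives
$$\min_{j\in S}|\eta_j|=O_p(1/k),\qquad \Pr(\eta_j<0\text{ for some }j\in S)\to1. \tag{10}$$

### A.3 The irrelevant coefficients

From now on, unqualified probabilities refer to the joint distribution of the data and the draw. An event of probability $o(1)$ has posterior probability $o_p(1)$.

**Lemma 4.** *Let $\xi=(\omega,\eta_S,\zeta)$, and let $V\subset\mathbb R^n$ be a subspace of dimension one or two determined by $(X_S,y,\xi)$. Then $|\zeta|^2=O_p(n)$ and, uniformly over unit vectors $q\in V$,*
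$$\max_{j\notin S}|\eta_jx_j^Tq|=(1+o_p(1))m_p,\qquad \max_{j\notin S}|x_j^Tq|=O_p(\sqrt{\log p}).$$

*Proof.* Let $J\subset S^c$ have at most two elements, and take $T=S^c\setminus J$ and $\kappa=0$. Put $z=\omega y-X_S\eta_S-\zeta$, which is linear in $\xi$. Let $\mu(\xi)$ be (3) with $\|\eta_S\|_1$ in place of $\|\eta\|_1$. The posterior density of $(\xi,\eta_J)$ is proportional to
$$\mu(\xi)\exp\{-\|\eta_J\|_1-\Phi(z-X_J\eta_J)\}.$$
We compare it with the distribution $Q$ under which $\xi$ has density proportional to $\mu(\xi)e^{-\Phi(z)}$ and $\eta_J$ is independently standard Laplace. The unnormalized likelihood ratio is $e^{\ell(X_J\eta_J)}$, where $\ell(a)=\Phi(z)-\Phi(z-a)$.

Put $u=\nabla\Phi(z)$ and $\bar u=E_Qu$. Integration by parts along the radial direction of $\xi\in\mathbb R^{1+k+n}$ gives
$$E_Q\{z^Tu+|\zeta|^2/\lambda_0^2\}\le2n+k+2\alpha_1\le3n.$$
Since $0\preceq\nabla^2\Phi\preceq I/p$ and $\nabla\Phi(0)=0$, we have $p|u|^2\le z^Tu$. Thus $|\bar u|^2\le3n/p$, and the case $J=\emptyset$ gives $|\zeta|^2=O_p(n)$. The vector $\bar u$ is independent of $X_J$, so w.h.p. $x_j^T\bar u=O(\rho)$ for $j\in J$.

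By Prékopa's theorem $a\mapsto E_Qe^{\ell(a)}$ is log-concave, and hence is at most $e^{a^T\bar u}$. Also
$$a^Tu-|a|^2/(2p)\le\ell(a)\le a^Tu.$$
For every real $\theta$ it follows that
$$E_Qe^{\theta a^Tu}\le\exp\{\theta a^T\bar u+\theta^2|a|^2/(2p)\}.$$

Suppose that $\|\eta_J\|_\infty\le8\log p$ and $a=X_J\eta_J$. Condition 3 gives $a^T\bar u=o(1)$ and $|a|^2/p=o(1/\log p)$. Therefore $E_Qe^{2\ell(a)}\le2$, and $Q(|\ell(a)|>\delta_n)\le p^{-6}$ for some $\delta_n\to0$. The region $\|\eta_J\|_\infty>8\log p$ has mass $O(p^{-4})$ under both $Q$ and $e^\ell Q$, by the bound $e^{a^T\bar u}$.

By the Cauchy-Schwarz inequality, the normalizing constant is $1+o(1)$. Averaging over the data, we find that uniformly over events $F$ determined by $(X,y,\xi,\eta_J)$,
$$\Pr(F)=(1+o(1))\,EQ(F)+O(p^{-3}). \tag{11}$$

Under $Q$ averaged over the data, the pairs $(x_j,\eta_j)$, $j\in J$, are independent of each other and of $(X_S,y,\xi)$. For a unit vector $q$ determined by the latter, $x_j^Tq$ is standard normal. Laplace's method gives
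$$\log Ee^{-m/|Z|}\sim-\tfrac32m^{2/3},\qquad Z\sim N(0,1),\quad m\to\infty.$$
By (11), the events $\{|\eta_jx_j^Tq|>\theta m_p\}$ therefore have probability $p^{-\theta^{2/3}+o(1)}$ for fixed $\theta$ near one. Their pairwise probabilities factorize up to a factor $1+o(1)$.

A union bound for $\theta>1$ and Chebyshev's inequality for $\theta<1$ prove the first maximum statement for this $q$. The second follows from (11) and a union bound. Both maxima are seminorms in $q$, so finite nets of the unit circle give uniformity over $V$. $\square$

### A.4 Proofs of the theorems

Rescaling $\gamma$, we may take the adaptive weights to be $w_j=|\eta_j|$. Put
$$G=X_S^TX_S,\qquad \hat b=G^{-1}X_S^TX\beta,\qquad d=X\beta-X_S\hat b.$$
These are determined by $(X_S,y,\xi)$, because $X\beta=y-\zeta/\omega$. Lemmas 3 and 4 and (7) give $|\zeta/\omega|=o_p(\sqrt n)$. Hence
$$\|G/n-I\|=o_p(1),\qquad \|\hat b-\beta_S^0\|_\infty=o_p(1),\qquad |d|^2\le n\{\sigma_0^2+o_p(1)\}.$$

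For a sign vector $s$ let $v=(s_j/w_j)_{j\in S}$ and $W=|v|^2$. By the Karush-Kuhn-Tucker conditions, (1) has a minimizer with support $S$ and signs $s$ if and only if
$$\mathrm{sgn}(\hat b-\gamma G^{-1}v)=s \tag{12}$$
and
$$\max_{j\notin S}w_j|x_j^Tq|\le1,\qquad\text{where } q=X_SG^{-1}v+d/\gamma. \tag{13}$$
The two parts of $q$ are orthogonal, so $|q|^2=(1+o_p(1))W/n+|d|^2/\gamma^2$.

*Proof of Theorems 1 and 2.* For sufficiency take all $s_j=1$ and $\gamma=(1-\delta)n/\sqrt W$. Then (12) holds with probability tending to one, and
$$|q|^2\le\frac Wn\Big\{1+\frac{\sigma_0^2}{(1-\delta)^2}+o_p(1)\Big\}.$$
For the lasso projection $W=k$, so Lemma 4 and $k\log p=o(n)$ give (13). This proves that $\Pi^L\to1$. For the adaptive projection, Lemma 4 gives (13), outside an event of probability $o(1)$, whenever
$$(1+\sigma_0^2)Wm_p^2\le(1-3\delta)n. \tag{14}$$

Under the condition of Theorem 1(b), Lemma 3, (8) and (III) show that $\eta_j>\log p$ for all $j\in S$ with probability tending to one. Then $Wm_p^2\le k\log p=o(n)$, so (14) holds. The solution agrees in sign with $\beta$ on its support, and is therefore also a garotte solution. Thus $\Pi^A\to1$ and $\Pi^G\to1$.

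For the remaining statements it suffices to consider subsequences on which $k_*/k\to c$, $\sigma_0$ converges, and $n/(k^2m_p^2)$ converges in $[0,\infty]$. If $c=0$ under the hypothesis of Theorem 1(a), then $k^2m_p^2=O(n)$. In this case $t_n\to0$, and (9) and (14) give $\Pi^A\to1$, as required.

Let $c>0$, and suppose that (12) holds for some $s$ and $\gamma$. By (9), $W=O_p(k^2)$, so uniformly in $j\in S$ and $s$,
$$s_j\hat b_j>(\gamma/n)\{1/w_j-o_p(k)\}.$$
Applying this to the smallest weight and using (10) gives $\gamma k/n=O_p(1)$. Then $s_j\hat b_j>-o_p(1)$ for all $j$, which forces all $s_j=1$ with probability tending to one.

A garotte solution with support $S$ must satisfy (12) with $s=\mathrm{sgn}\,\eta_S$. By (10), therefore, $\Pi^G\to0$.

For the adaptive projection, $q$ now lies in the span of $X_SG^{-1}v$ and $d$, with all $s_j=1$. This span does not depend on $\gamma$. By Lemma 4, (13) can hold for some $\gamma$ only if
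$$Wm_p^2\le(1+o_p(1))n. \tag{15}$$
The limit in (9) is continuous on $(0,\infty)$, and $\pi k_*^2m_p^2/(2n)=t_n$. Combining (9), (14) and (15), and letting $\delta\to0$, proves Theorem 1(a). $\square$

*Proof of Theorem 3.* Let $b^S(\gamma)$ be the unique minimizer of the adaptive problem restricted to $S$, which is continuous in $\gamma$. Let $\gamma_*$ be the supremum of the $\gamma$ for which it has at least $\delta k$ nonzero entries. With probability tending to one $\hat b$ has no zero entry, and then $0<\gamma_*<\infty$.

Put $q=\{X\beta-X_Sb^S(\gamma_*)\}/\gamma_*$. By continuity, $|x_j^Tq|=1/w_j$ for at least $\delta k$ indices $j\in S$. By Lemma 3, (I) and Markov's inequality, at most $\delta k/2$ relevant weights exceed $M$, with probability $1-O(1/M)-o(1)$. Since $|X_S^Tq|^2\le2n|q|^2$, on this event
$$|q|^2m_p^2\ge\frac{\delta km_p^2}{4M^2n}\to\infty.$$
The vector $q$ is determined by $(X_S,y,\xi)$, so Lemma 4 gives $w_j|x_j^Tq|>1$ for some $j\notin S$. The violation persists for slightly larger $\gamma$. An irrelevant variable therefore enters the full path above $\gamma_*$, and until that entry the path equals $b^S$. Letting $M\to\infty$ completes the proof. $\square$
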